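\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}[1]{\textbf{#1}}
\newcommand{\free}{\texttt{FREE}}
\newcommand{\stuck}{\texttt{STUCK}}
\newcommand{\mixed}{\texttt{MIXED}}
\newcommand{\nopath}{\texttt{NO-PATH}}
\newcommand{\keep}{\textsc{Keep}}
\newcommand{\discard}{\textsc{Discard}}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\Fp}{Fp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Leaf}{Leaf}

\title{A Short Proof of the Fundamental Theorem of\\
Soft Subdivision Search with Bisected Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Fundamental Theorem of SSS}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The Fundamental Theorem of \dt{Soft Subdivision Search} (SSS), due to
Zhang, Chiang and Yap, derives the resolution exactness of a path planner
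from five axioms, with constant $K=L_0C_0D_0\sigma$. We give a short proof
in the setting where their proof operates: boxes are split by bisection,
the resolution is at most the width of the initial boxes, and the charts
fit together as they do on a manifold.

The proof works directly on the subdivision that the planner builds.
(1)~An invariant of bisection replaces uniform refinement and Poincar\'e
duality.
(2)~One auxiliary box between adjacent boxes replaces a lemma on Minkowski
sums and a case analysis.

If free boxes narrower than the resolution are kept, we obtain the
constant $K$ in every dimension $d\ge2$. If they are discarded, we obtain
$K$ for cubes and $2K$ in general, and an example shows that $K$ can fail
for elongated boxes.
\end{abstract}

\section{Introduction}

A path planner must either move a robot from a start to a goal without
touching the obstacles, or report that this cannot be done. A numerical
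planner can make this decision only up to some resolution.
\dt{Soft Subdivision Search} (SSS) \cite{wcy,sss,sss2} is a framework for
such planners. It splits configuration space into boxes, certifies some
boxes as free by a one-sided test, and looks for a chain of certified
boxes. The problem it solves is the following.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Input:} configurations $\alpha,\beta$ in a region $X_0$,
an obstacle set $\Omega$, and $\eps>0$.\\
\textbf{Output:} an $\Omega$-avoiding path in $X_0$ from $\alpha$ to
$\beta$, or \nopath.}}
\end{center}

The \dt{clearance} of a path is the least distance between the robot and
$\Omega$ along it. A path has \dt{essential clearance} $c$ if its
clearance is at least $c$ once an initial and a final piece are
removed.\footnote{This is the sense explained in \cite[App.~B.1]{zcy} and
used in the proof in \cite[App.~E.2]{zcy}. The formula displayed in
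App.~B.1 also asks for clearance below $c$ on the two end pieces. Neither
that proof nor ours addresses this clause.}
In the paths we construct, each of these two pieces lies in a single box.

\begin{definition}
A planner is \dt{resolution exact} with constant $K>1$ if it halts on
every input and meets two requirements, in which paths run from $\alpha$
to $\beta$ in $X_0$.\\
\textbf{(Path)} If some path has clearance $>K\eps$, it returns a path.\\
\textbf{(NoPath)} If no path has essential clearance $\eps/K$, it returns
\nopath.
\end{definition}

The Fundamental Theorem of Zhang, Chiang and Yap \cite[Theorem~1]{zcy}
says that five axioms make the SSS planner resolution exact with
$K=L_0C_0D_0\sigma$, a product of constants from the hypotheses. This
paper gives a simpler proof.

\subsection{Which Planner is the Theorem About?}

Some features of the planner are not fixed by the axioms. We state them as
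conventions in Sect.~\ref{ssec:planner}. Boxes are split by bisection, as
in both expansion schemes of \cite[App.~B.3]{zcy}. The initial boxes have
width at least $\eps$. The charts satisfy a gluing condition, which holds
whenever $X_0$ is a manifold; the appeal to Poincar\'e duality in
\cite{zcy} presupposes a manifold.

There is also a choice about free boxes of width below $\eps$. The
description of the algorithm in \cite[App.~B.3]{zcy} discards them, whereas
the proof of (Path) in \cite[App.~E.2]{zcy} builds its chain out of them.
We treat both rules in one argument. Keeping such boxes gives the constant
$K$ in dimension $d\ge2$. Discarding them gives $K$ for cubes and $2K$ in
general. Some loss is unavoidable here, because
Appendix~\ref{app:conv} refutes the constant $K$ for elongated boxes under
this rule.

\subsection{Challenges in Proving Resolution Exactness}

A Lipschitz estimate shows that a small box far from the obstacles is
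certified free. Two difficulties remain after that.

\begin{itemize}
\item[(C1)] \emph{From a path to a chain of boxes.}
A path may pass between two boxes through a corner, but the planner links
boxes only across facets. In \cite{zcy}, the subdivision is refined to a
uniform one, and Poincar\'e duality is applied to the boxes that cover the
path. We observe that the boxes around any one point are always linked
across facets, because a bisection cannot destroy this property
(Lemma~\ref{lem:star}).

\item[(C2)] \emph{From a chain of boxes to a path with clearance.}
In \cite{zcy}, this step uses the uniform subdivision again, a lemma on
separation from Minkowski sums, and separate estimates for rotational and
translational moves. We shrink each box of the chain and connect
consecutive ones through one more shrunken box (Lemma~\ref{lem:channel}).
The same construction serves both kinds of move, boxes of unequal sizes,
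and changes of chart.
\end{itemize}

Halting, which \cite{zcy} quotes from \cite{sss2}, follows from a volume
count. The whole proof is in Sect.~\ref{sec:proof} and uses no earlier
result on SSS.

\subsection{Literature Review}

Early subdivision planners are due to Brooks and Lozano-P\'erez \cite{bl}
and to Zhu and Latombe \cite{zl}. Wang, Chiang and Yap \cite{wcy}
introduced soft predicates, resolution exactness and essential clearance,
and proved the theorem for a disc. Planners for link robots \cite{lcly}
and for spatial rods and rings \cite{hcy} followed. Yap \cite{sss2}
proposed the axioms. The atlas constant of the cubic model of $SO(3)$ is
determined in \cite{yz}.

The closest work is \cite{zcy}, which revised the last axiom and proved the
general theorem. Its proof is the simplest earlier one that we know. The
$SE(3)$ planner is also the subject of Zhang's thesis \cite{thesis}, with
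which we have not made a comparison. We retain two ideas from \cite{zcy}:
the estimate in Lemma~\ref{lem:small}, and the use of translations to
extract clearance from a free box. Connectivity across facets is a familiar
condition in mesh refinement (e.g., \cite[Def.~4.27]{gehring}). Our
contribution is the shorter route through (C1) and (C2).

\subsection{Overview of Paper}

\emph{Notation: $\|\cdot\|$ is the Euclidean norm. Superscripts $t$ and $r$
mark translational and rotational parts.}

Sect.~\ref{sec:thm} describes the planner and states the theorem.
Sect.~\ref{sec:proof} proves it, and Sect.~\ref{sec:concl} concludes.
Appendix~\ref{app:conv} examines the conventions.

\section{The Fundamental Theorem of SSS}\label{sec:thm}

\subsection{The Spaces}

The robot lives in the \dt{physical space} $Z=\RR^k$. Its
\dt{configuration space} is a product $X=Z\times X^r$ with metric $d_X$.
Each $\gamma\in X$ has a nonempty compact \dt{footprint}
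$\Fp(\gamma)\subseteq Z$, which varies continuously in the Hausdorff
distance. Write $d_H(\gamma,\gamma')$ for the Hausdorff distance between
two footprints. For a nonempty obstacle set $\Omega\subseteq Z$, put
\[
\Cl(\gamma)=\inf\{\|a-\omega\| : a\in\Fp(\gamma),\ \omega\in\Omega\}.
\]
Every point of either footprint is within $d_H(\gamma,\gamma')$ of the
other footprint, so
\begin{equation}\label{eq:lip}
|\Cl(\gamma)-\Cl(\gamma')|\le d_H(\gamma,\gamma').
\end{equation}
In particular $\Cl$ is continuous. We call $\gamma$ \dt{free} if
$\Cl(\gamma)>0$, and let $Y$ be the set of free configurations. The planner
computes in $W=\RR^d$, where $d$ is the number of degrees of
freedom.\footnote{For $SE(3)$, \cite{zcy} stores its $6$-dimensional boxes
in $\RR^7$. We drop the coordinate that is constant on each chart.}

\subsection{Charts, Boxes and the Planner}\label{ssec:planner}

A \dt{box} is a product of compact intervals of positive length. Its
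\dt{width} $w(B)$ is the length of its shortest side, and its
\dt{aspect ratio} is $\diam(B)/w(B)$. It is \dt{narrow} if $w(B)<\eps$.

An \dt{atlas} consists of finitely many \dt{root} boxes
$T_0\times R_i\subseteq W$, with $T_0\subseteq Z$, and \dt{charts} $\mu_i$.
Each chart maps its root homeomorphically into $X$, and is the product of
the identity on $Z$ with a map into $X^r$. The images of distinct roots
meet in dimension less than $d$, and their union is $X_0$. A single initial
box is the case of one root. We identify a subbox of a root with its image,
but measure its lengths in $W$. A \dt{path} is a continuous map
$[0,1]\to X_0\cap Y$.

For $\sigma>1$, let $\sigma B$ be $B$ dilated by $\sigma$ about its center.
This may protrude from the root. We therefore let each chart be defined on
a convex set containing its root, possibly the root itself, and count only
the part of $\sigma B$ in that set.

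Boxes $A,B$ are \dt{adjacent} if $\dim(A\cap B)=d-1$. They are
\dt{adjacent at} $x$ if $\dim(A\cap B\cap U)=d-1$ for every neighborhood
$U$ of $x$. In that case they are adjacent and both contain $x$. We use the
standard facts that dimension is monotone, and that a finite union of
closed sets has the largest of their dimensions \cite[Ch.~III]{hw}. Both
are evident for unions of boxes.

The planner grows a forest from the roots by \dt{expanding} leaves into
children. A classifier labels each box \free, \stuck\ or \mixed. The
planner maintains a graph $G$ whose edges are the adjacencies between its
nodes. Under the rule \keep, the nodes are all the \free\ leaves. Under the
rule \discard, they are the \free\ leaves that are not narrow. A
\dt{channel} is a walk in $G$. Let $\Leaf(\gamma)$ be a chosen leaf
containing $\gamma$, updated when that leaf is expanded.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
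\textsc{SSS Planner}
\begin{enumerate}
\item For $\gamma=\alpha,\beta$: while $\Leaf(\gamma)$ is not a node of
$G$, return \nopath\ if this leaf is narrow, and expand it otherwise.
\item While $\Leaf(\alpha)$ and $\Leaf(\beta)$ lie in different components
of $G$, expand any \mixed\ leaf that is not narrow. If there is none,
return \nopath.
\item Return a path inside a channel from $\Leaf(\alpha)$ to
$\Leaf(\beta)$.
\end{enumerate}}}
\end{center}

Narrow boxes and \free\ boxes are never expanded. Our three conventions are
as follows.
\begin{itemize}
\item[(S1)] An expansion bisects the box in one or more coordinates. This
includes the split into $2^d$ congruent boxes and the T/R split, which
bisects only $B^t$ or only $B^r$.
\item[(S2)] No root is narrow.
\item[(S3)] For each $x\in X_0$, the roots containing $x$ form a connected
graph under adjacency at $x$.
\end{itemize}
Condition (S3) is vacuous for one root, and holds whenever $X_0$ is a
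manifold (Appendix~\ref{app:conv}).

\smallskip
\dt{The case of $X=SE(3)$.}
Here (S3) can be seen directly. The cubic atlas represents $SO(3)$ by the
facets of $[-1,1]^4$, with antipodal points identified. Two facets through
a point $q$ share a square containing $q$. Hence any two roots containing
$x$ are adjacent at $x$.

\subsection{The Axioms}

These are the axioms of \cite{zcy}, with non-strict inequalities allowed.
\begin{itemize}
\item[(A0)] \emph{(Softness)} The classifier is soft. We need only that it
is conservative: a \free\ box lies in $Y$, and a \stuck\ box misses $Y$.
\item[(A1)] \emph{(Bounded expansion)} Expansions are dyadic. For some
$D_0>2$, each produces at most $D_0$ children, and each child has at most
$D_0$ vertices and aspect ratio at most $D_0$.
\item[(A2)] \emph{(Lipschitz footprint)}
$d_H(\gamma,\gamma')\le L_0\,d_X(\gamma,\gamma')$ for all
$\gamma,\gamma'\in Y$.
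\item[(A3)] \emph{(Good atlas)} Each chart satisfies
\[
\|x-y\|/C_0\le d_X(\mu_i(x),\mu_i(y))\le C_0\|x-y\|.
\]
\item[(A4)] \emph{(Translational cells)}
$\Fp(B^t\times B^r)=B^t\oplus\Fp(B^r)$, where $\oplus$ is the Minkowski
sum. Shrinking the box to a point gives the form we use:
$\Fp(p,r)=p+\Fp(0,r)$.
\end{itemize}
A \dt{$\sigma$-effective} classifier labels $B$ \free\ whenever
$\sigma B\subseteq Y$. We do not need the corresponding requirement for
\stuck.

\begin{theorem}[Fundamental Theorem of SSS]\label{thm:main}
Assume {\rm(A0)--(A4)}, conventions {\rm(S1)--(S3)}, and a
$\sigma$-effective classifier. Let $K=L_0C_0D_0\sigma$.
\begin{itemize}
\item[\rm(a)] Under \keep, if $d\ge2$, the planner is resolution exact with
constant $K$.
\item[\rm(b)] Under \discard, it is resolution exact with constant $2K$,
and with constant $K$ if all children have aspect ratio at most $D_0/2$.
\end{itemize}
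\end{theorem}

A box has $2^d$ vertices, so (A1) gives $D_0\ge2^d\ge2\sqrt d$. The last
condition in (b) therefore holds for cubes, and in particular for $d=1$.

\section{Proof of the Fundamental Theorem}\label{sec:proof}

\subsection{Three Lemmas on Boxes}

\begin{lemma}[Bisection Invariant]\label{lem:star}
At all times and for every $x\in X_0$, the leaves containing $x$ form a
connected graph under adjacency at $x$.
\end{lemma}

\begin{proof}
Initially this is (S3). An expansion is a sequence of single cuts, so
consider one cut of a box $B\ni x$ into two halves. A box adjacent to $B$
at $x$ is adjacent at $x$ to one of the halves, since their union is $B$.
If both halves contain $x$, then $x$ lies on their common facet, so they
are adjacent at $x$. Thus the node $B$ is replaced by one node, or by two
joined nodes, and each of its edges is inherited. The graph stays
connected. \qed
\end{proof}

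\begin{lemma}[Small Boxes]\label{lem:small}
A box $B$ that contains a configuration $x$ with
$\Cl(x)>L_0C_0\sigma\diam(B)$ is \free.
\end{lemma}

\begin{proof}
By effectivity, it suffices to show $\sigma B\subseteq Y$. Otherwise, walk
along a segment from $x$ toward a non-free point of $\sigma B$, and let $y$
be the first non-free point met. Every earlier point $z$ is free, so
\eqref{eq:lip}, (A2) and (A3) give
\[
\Cl(x)-\Cl(z)\le L_0C_0\|x-z\|\le L_0C_0\sigma\diam(B).
\]
As $z\to y$ we have $\Cl(z)\to0$, contradicting the hypothesis. \qed
\end{proof}

\begin{lemma}[Wide Channels]\label{lem:channel}
If all boxes of a channel have width at least $2\delta>0$, then a path of
clearance at least $\delta$ leads from its first box to its last.
\end{lemma}

\begin{proof}
Call $T\times R\subseteq X_0\cap Y$ a \dt{block} if $T\subseteq Z$ is a box
of width at least $2\delta$ and $R\subseteq X^r$ is nonempty and path
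connected. Its \dt{core} is $T^-\times R$, where $T^-$ is $T$ with every
side shortened by $\delta$ at both ends. A core is nonempty and path
connected. Each of its points $(p,r)$ has clearance at least $\delta$.
Indeed, suppose $\|\omega-a\|<\delta$ with $a\in\Fp(p,r)$ and
$\omega\in\Omega$. Then $(p+\omega-a,r)$ lies in the block, yet its
footprint contains $\omega$ by (A4).

The boxes of the channel are blocks. So it suffices to find, for
consecutive boxes $B=T\times R$ and $B'=T'\times R'$, a block whose core
meets both of their cores. Write $T=\prod_j I_j$ and $T'=\prod_j I'_j$.
Since $\dim(B\cap B')=d-1$, all the intervals $I_j\cap I'_j$ are nonempty
and at most one is a single point. Renumber so that those with $j\ge2$ have
positive length. By (S1), $I_j$ and $I'_j$ come from repeatedly bisecting
the same side of $T_0$. For $j\ge2$ they are therefore nested, and
$I_j\cap I'_j$ has length at least $2\delta$. Pick $r\in R\cap R'$ and put
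\[
H=(I_1\cup I'_1)\times\prod_{j\ge2}(I_j\cap I'_j)\ \subseteq\ T\cup T'.
\]
Then $H\times\{r\}\subseteq B\cup B'$ is a block. The box $H\cap T$ has
width at least $2\delta$, so its center lies in $H^-\cap T^-$. Hence the
core of $H\times\{r\}$ meets the core of $B$, and by symmetry it meets the
core of $B'$. \qed
\end{proof}

\subsection{Correctness of the Planner}

We now prove Theorem~\ref{thm:main}.

\smallskip\noindent\dt{Halting.}
An expanded box has volume at least $\eps^d$, and each child has at most
half the volume of its parent. So the forest has bounded depth and only
finitely many expansions occur. Every loop iteration expands a leaf or
returns.

\smallskip\noindent\dt{(Path).}
Let $\rho\le D_0$ bound the aspect ratios of children. Put
$K'=L_0C_0\sigma\rho$ under \keep, and $K'=2L_0C_0\sigma\rho$ under
\discard. In each case $K'$ is at most the claimed constant, taking
$\rho=D_0/2$ for the last claim of (b). Let $\pi$ be a path from $\alpha$
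to $\beta$ of clearance $>K'\eps$.

Suppose a narrow leaf $B$ meets $\pi$. It is not a root, so
$\diam(B)<\rho\eps$. Under \keep, Lemma~\ref{lem:small} makes $B$ a node of
$G$. Under \discard, no such $B$ exists: its parent has diameter
$<2\rho\eps$, is \free\ by Lemma~\ref{lem:small}, and would not have been
expanded. In particular, Step~1 cannot return \nopath.

Suppose Step~2 returns \nopath. At that moment every \mixed\ leaf is
narrow, and no \stuck\ leaf meets $\pi$. With the previous paragraph, this
shows that all leaves meeting $\pi$ are nodes of $G$. By
Lemma~\ref{lem:star}, the leaves containing $\pi(t)$ lie in a single
component $c(t)$ of $G$. The leaves are closed and finite in number, so for
$s$ near $t$, any leaf containing $\pi(s)$ also contains $\pi(t)$. Thus $c$
is locally constant on $[0,1]$, and $c(0)=c(1)$. This contradicts the loop
condition of Step~2.

\smallskip\noindent\dt{(NoPath).}
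Suppose a path is returned. Each leaf is a root or a child of a box that is
not narrow. So the boxes of the channel have width at least $\eps/2$ under
\keep, and by definition at least $\eps$ under \discard. Take the path of
Lemma~\ref{lem:channel} and extend it to $\alpha$ and $\beta$ inside the
first and last boxes. The result has essential clearance $\eps/4$ under
\keep\ and $\eps/2$ under \discard.

It remains to check that $K\ge4$ in (a) and $K\ge2$ in (b). Take two
configurations of a \free\ box that differ by a translation $v\ne0$. A
footprint point that is extreme in direction $v$ moves to distance $\|v\|$
from the old footprint. Hence $\|v\|\le d_H\le L_0C_0\|v\|$. So
$L_0C_0\ge1$, and $K\ge D_0\ge2^d$. \qed

\medskip\noindent\dt{Remark.}
The proof gives the constants $\max\{L_0C_0\sigma\rho,4\}$ under \keep\ and
$\max\{2L_0C_0\sigma\rho,2\}$ under \discard, in every dimension. It also
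applies when narrowness is judged on $B^t$ alone, as \cite{zcy} does for
$SE(3)$, provided the aspect ratio still refers to the shortest side.
Lemma~\ref{lem:channel} uses only translational sides, and in the halting
argument an expanded child has volume at least $(\eps/D_0)^d$.

\section{Conclusion}\label{sec:concl}

\noindent\dt{Limitations.}
As in \cite{zcy}, the clearance is not controlled inside the start and goal
boxes. We have treated the general theorem only. Checking the axioms and
the effectivity of a classifier for a particular robot is a separate task.

\smallskip\noindent\dt{Extensions and Open Problems.}
The proof of Lemma~\ref{lem:channel} is constructive. A planner can output
its path using a bounded number of segments per box of the channel, with no
further subdivision. Lemmas \ref{lem:star} and~\ref{lem:small} carry over
to convex tiles cut by hyperplanes. It would be useful to find a condition
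on such tiles that plays the role of nested intervals in
Lemma~\ref{lem:channel}.

\appendix
\section{Appendix: The Role of the Conventions}\label{app:conv}

Nothing in this appendix is used in Sect.~\ref{sec:proof}.

\subsection{Manifolds Satisfy (S3)}

We use the classical fact that a connected $d$-manifold cannot be
disconnected by removing a subset of dimension at most $d-2$
\cite[Theorem~IV~4 and its corollaries]{hw}.

Let $X_0$ be a $d$-manifold, possibly with boundary. Suppose the roots
containing $x$ fall into two nonempty classes with no adjacency at $x$
between them. Let $E,E'$ be the unions of the classes. A small connected
open neighborhood $U$ of $x$ in $X_0$ lies in $E\cup E'$ and has
$\dim(U\cap E\cap E')\le d-2$. Delete the boundary points of $X_0$ from
$U$. What remains is a connected $d$-manifold that meets each of the closed
sets $E,E'$ in dimension $d$. Removing $E\cap E'$ disconnects it, a
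contradiction.

Some gluing condition is needed. If $X^r$ consists of two squares that
share only a corner, no channel passes from one root to the other, however
far away the obstacles are.

\subsection{Two Examples}

Both examples use a point robot in the plane, the identity chart and the
exact classifier. We may take $L_0=C_0=\sigma=1.01$.

\smallskip\noindent\dt{Under \discard, the constant $K$ can fail.}
Take the root $[-8,8]\times[-1,1]$ and split each box into four congruent
children. All aspect ratios are $\sqrt{65}$, so (A1) holds with $D_0=9$.
Let
\[
\Omega=\{(x,y): 6\le|x|\le9,\ |y|\le2\},\qquad \eps=0.6.
\]
The segment from $\alpha=(0,-\frac12)$ to $\beta=(0,\frac12)$ has clearance
$6$, while $K\eps<5.6$. The root and its four children are \mixed, and all
deeper boxes are narrow. So $G$ has no nodes and the planner returns
\nopath, violating (Path).

\smallskip\noindent\dt{Without (S1), a channel guarantees no clearance.}
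Let $\eta=2^{-n}$ with $n\ge3$. Split the root $[0,2]^2$ into
\[
B=[0,1]\times[0,1+\eta],\qquad B'=[1,2]\times[1,2],
\]
and the two remaining rectangles. This split obeys (A1) with $D_0=4$. Let
\[
\Omega=\bigl([0,1-\eta]\times[1+2\eta,2]\bigr)\cup
       \bigl([1+\eta,2]\times[0,1-\eta]\bigr).
\]
Then $B$ and $B'$ are adjacent \free\ boxes of width $1$. A path from $B$
to $B'$ either starts in the part of $B$ where $x+y\ge2$, or meets the line
$x+y=2$ at a free point. Either way it passes within $O(\eta)$ of $(1,1)$.
Its clearance is therefore $O(\eta)$, although the widths of $B,B'$ and the
constants in the axioms do not depend on $\eta$.

\end{document}
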